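# Hierarchical Co-occurrence Forces Concept Geometry in Near-Optimal Softmax Unembeddings with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Nava and Wyart derived a coarse-to-fine geometry for spectral word embeddings and observed it in the whitened unembeddings of a language model. Their theory does not cover unembeddings, which are trained with cross-entropy in a dimension $d$ far below the vocabulary size. We prove this geometry for a softmax layer with free context vectors.

In our model, words are the leaves of a possibly irregular taxonomy of depth $L\to\infty$ with bounded parent-to-child frequency ratios, and $d\gg L^2$. Pointwise mutual information (PMI) is a function of the lowest common ancestor and increases down the tree. The root carries a constant share of co-occurrences, every level carries a share $\gg L/d$, and shares do not grow exponentially with depth.

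For frequency-weighted weight decay in an explicit range, the unembedding Gram matrix of every near-minimizer reproduces the untruncated PMI kernel to leading order, on average at every level. When most of the fine structure lies well below the scale that $d$ dimensions can store orthogonally, the whitened Gram matrix reproduces an explicit shifted positive PMI. On symmetric taxonomies, this gives coarse-to-fine splitting at depths that a $d$-dimensional spectral embedding erases. Without weight decay, we determine the optimal loss up to $o(L^2/d)$ and show that, on symmetric taxonomies, attaining it requires an averaged form of hierarchical orthogonality.

## 1 Introduction

Language models place related concepts in orderly configurations, and there are two accounts of why they do so for the "is-a" relation. Park et al. [2] start from function. Steering toward *animal* should leave the odds of *bird* against *fish* unchanged, and this postulate implies orthogonality between a concept and its refinements. Nava and Wyart [1] start from data. When co-occurrence decays with distance on a regular tree, the eigenvectors of the co-occurrence matrix split the tree from coarse to fine. They call this *hierarchical splitting geometry*, and they find it in both word2vec and the whitened unembeddings of Gemma.

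Two gaps separate their theorem from their observation on Gemma. First, an unembedding is one factor of a softmax model trained with cross-entropy, and no eigenvector formula is available for it. Second, Gemma has 2048 dimensions for about 256,000 tokens. On a regular tree, keeping the top $d$ eigenvectors gives identical vectors to all words in any concept below the first $d$ or so nodes. Truncation therefore cannot produce fine splits in this idealization.

We close both gaps in a model of hierarchical text. Words are leaves, PMI depends on the lowest common ancestor, and co-occurrence mass is spread across the levels of the tree in the sense of Assumption 2. The tree need not be symmetric, and $d$ can be a small power of the vocabulary size. We prove three results as the depth $L$ grows, with $d\gg L^2$.

1. **The cost of finite dimension.** The optimal excess cross-entropy is an explicit sum over concepts divided by $2d$, up to $o(L^2/d)$ (Theorem 1).
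2. **The geometry of all near-minimizers.** With weight decay in an explicit range, centered unembeddings reproduce the PMI kernel on average at every level. If the PMI accumulated below frequency $1/d$ is of order $L$, whitening keeps exactly that part, to leading order (Theorem 2). Splitting geometry follows on symmetric taxonomies (Corollary 1).
3. **Orthogonality from optimality.** On symmetric taxonomies, every near-optimal model satisfies the steering postulate of [2] with average error $o(L/\sqrt d)$ (Theorem 3). This needs no weight decay.

The mechanism combines two kinds of storage. Concepts of frequency well above $1/d$ are few enough to receive orthogonal directions. The others share the remaining dimensions in superposition, and their interference determines the loss. To reach the optimal loss, a model must spread them evenly over almost all dimensions. Whitening then merely rescales their contribution, which is why their geometry survives it.

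## 2 Related work

**Co-occurrence and embedding geometry.** Word2vec approximately factorizes a transform of the PMI matrix [3, 4]. This observation yields Fourier geometry under translation symmetry [5] and splitting geometry on regular trees [1]. Storan et al. [6] treat general symmetry groups. They include uniformly splitting trees with words at the leaves, where they obtain a geometry resembling that of [2]. These theorems concern spectral embeddings, and their extension to language models is empirical.

**Softmax layers with free features.** The rank constraint on logits is the softmax bottleneck [7]. Treating context vectors as free parameters is standard in the study of neural collapse [8]. Zhao et al. [9] apply this approach to next-token prediction with dimension at least the vocabulary size. Smaller dimensions have been analyzed for one-hot labels [10, 11], which carry no semantic hierarchy.

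**Superposition.** Building on [12], Liu et al. [13] argue heuristically and empirically that interference gives a loss proportional to $1/d$. Theorem 1 proves such a law for hierarchical data and identifies its coefficient.

**Techniques.** Our construction refines the random sum-of-edges embedding of a tree [14]. The lower bound uses a cross-entropy analogue of the trace–rank inequality behind the Welch bound [15, 16]. We prove it in the matrix form that whitening requires. Its variational proof was suggested by Eldan's stochastic localization [17].

## 3 Theory

### 3.1 From co-occurrence statistics to a softmax objective

Consider a rooted tree of depth $L$ with root $o$, in which every internal node has at least two children. Its $V$ leaves are the words. We call each node a *concept* and identify it with the set of words below it. Write $v^-$ for the parent of $v$ and $i\wedge j$ for the lowest common ancestor of $i$ and $j$.

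Words have frequencies $p_i>0$. Set $p_c=\sum_{i\in c}p_i$, and let $\mu_c$ be $p$ conditioned on $c$. The symbol $\mathbb E_c$ averages over independent words $i,j$ drawn from $\mu_c$.

**Assumption 1 (Hierarchical co-occurrence).** The co-occurrence law $P$ has both marginals equal to $p$, and
$$P_{ij}=p_ip_j e^{\Phi_{ij}},\qquad \Phi_{ij}=\phi(i\wedge j),\qquad \phi(v)>\phi(v^-).$$

Thus $\Phi$ is the PMI matrix. On the leaves of a perfect tree, this is the noiseless model of [1] with a decreasing distance kernel. Define the *shares*
$$\pi_o=e^{\phi(o)},\qquad \pi_v=p_v\big(e^{\phi(v)}-e^{\phi(v^-)}\big),$$
and put $\omega_c=\pi_cp_c$. Telescoping and the marginal constraint give
$$P=\sum_c\omega_c\,\mu_c\otimes\mu_c,\qquad \sum_{c\ni i}\pi_c=1,\qquad \sum_c\omega_c=1. \tag{1}$$
To generate a partner for word $i$, one selects an ancestor $c$ with probability $\pi_c$ and draws a word from $c$.

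We study a sequence of such models, and all asymptotic notation refers to $L\to\infty$.

**Assumption 2 (Mass at every level).** The dimension satisfies $L^2=o(d)$. There are a constant $B\ge2$ and numbers $\kappa>0$, $K\ge1$, which may depend on $L$, such that:

- (a) $p_v\ge p_{v^-}/B$ for all $v\ne o$, and $\pi_o\ge1/B$;
- (b) $\pi_c\ge\kappa$ for all $c$, where $\kappa d/L\to\infty$;
- (c) $\pi_v\le K\pi_c$ whenever $v\subseteq c$, where $\log K=o(L)$.

Condition (a) bounds branching and keeps a background of unrelated pairs. Condition (b) makes every level worth predicting. At the leaves it asks that words recur in their own contexts, an effect documented in [18]. Condition (c) prevents fine levels from exponentially outweighing coarse ones. Section 3.5 gives examples.

A *softmax model* consists of context vectors $h_i\in\mathbb R^d$, unembeddings $u_j\in\mathbb R^d$ and biases $\theta_j$. Its predictions and excess cross-entropy are
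$$q(j\mid i)\propto e^{h_i\cdot u_j+\theta_j},\qquad \mathcal E=\sum_i p_i\,\mathrm{KL}\big(P(\cdot\mid i)\,\|\,q(\cdot\mid i)\big).$$
The vectors are untied and unbounded. We write $\bar u_c=\mathbb E_c u_i$ and $\tilde u_i=u_i-\bar u_o$, and likewise for $h$. With weight decay $\lambda$, the objective is
$$\mathcal J_\lambda=-\sum_{i,j}P_{ij}\log q(j\mid i)+\frac\lambda2\sum_i p_i\big(|h_i|^2+|u_i|^2\big).$$

This setting also covers a network that computes $h(x)$ from a long context $x$, provided the true next-word law is $P(\cdot\mid i(x))$ for some $i(x)$ with law $p$. By convexity, replacing $h(x)$ by its conditional mean given $i(x)$ increases neither term of the objective. Our conclusions therefore apply to any such network that reaches the stated objective values.

### 3.2 The optimal loss

For $m\ge1$ and $i\in c$, let $c_m(i)$ be the highest node $v$ with $i\in v\subseteq c$ that is a leaf or satisfies $p_v\le p_c/m$. For $i,j\in c$, define
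$$X^{c,m}_{ij}=\big(\Phi_{ij}-\phi(c_m(i))\big)_+,\qquad D_c=\mathbb E_c X^{c,d}_{ii}.$$
So $D_c$ is the mean PMI accumulated inside $c$ below relative frequency $1/d$.

**Theorem 1 (Optimal cross-entropy).** Under Assumptions 1 and 2,
$$\inf\mathcal E=\mathcal E^\star+o(L^2/d),\qquad \mathcal E^\star:=\frac1{2d}\sum_c\omega_cD_c^2,$$
where the infimum is over all softmax models of dimension $d$.

We call a sequence of models *near-optimal* if $\mathcal E\le\mathcal E^\star+o(L^2/d)$.

### 3.3 Geometry of the unembeddings

Define the smoothed law $P^\lambda=P+\lambda(pp^\top-\operatorname{diag}p)$, which moves a share $\lambda$ from each leaf to the root. For $\lambda\le\kappa/2$, each share changes by a factor between $1-\lambda/\kappa$ and $1+\lambda/\kappa$. Hence $P^\lambda$ satisfies both assumptions with $\kappa/2$ in place of $\kappa$, and its PMI obeys
$$\max_{i,j}|\Phi^\lambda_{ij}-\Phi_{ij}|\le2\lambda/\kappa\le1. \tag{2}$$
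Let $\widetilde\Phi^\lambda$ be $\Phi^\lambda$ with its rows and columns centered under $p$.

We whiten with the frequency-weighted covariance, using a pseudoinverse if necessary:
$$\Sigma=\sum_ip_i\tilde u_i\tilde u_i^\top,\qquad g_i=\sqrt{D_o/d}\;\Sigma^{-1/2}\tilde u_i .$$
For uniform frequencies, this is the whitening used in [1, 2] up to a scalar.

To test one level at a time, let $\mathcal A$ be a partition of the vocabulary into concepts, and set $\mathbb E_{\mathcal A}=\sum_{c\in\mathcal A}p_c\mathbb E_c$. The partition into leaves tests norms, and a partition just above the leaves tests siblings.

**Theorem 2 (Gram matrices of near-minimizers).** Suppose Assumptions 1 and 2 hold and $L/d\le\lambda\le\kappa/2$. Put $\sigma=\sqrt{L^3/(\lambda d)}\le L$. Every sequence of models with $\mathcal J_\lambda\le\inf\mathcal J_\lambda+o(L^2/d)$ is near-optimal for $P^\lambda$ and has the following properties.

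1. The centered unembeddings satisfy
$$\max_{\mathcal A}\ \mathbb E_{\mathcal A}\big|\tilde u_i\cdot\tilde u_j-\widetilde\Phi^\lambda_{ij}\big|=o(\sigma),$$
where $\widetilde\Phi^\lambda_{ij}=\Phi_{ij}+O(1)$ uniformly.

2. If also $\liminf D_o/L>0$, the whitened unembeddings satisfy
$$\max_{\mathcal A}\ \mathbb E_{\mathcal A}\Big|g_i\cdot g_j-\big(\Phi_{ij}-\phi(o_d(i))\big)_+\Big|=o(L).$$

**Interpretation.** For $\lambda\ge L^3/d$, the error in item 1 tends to zero, so individual edges of the taxonomy can be resolved. Item 2 has the form of the shifted positive PMI of Levy and Goldberg [3]. Their shift comes from negative sampling, whereas this one is set by the dimension.

**Sampled binary subtrees.** Call the model *symmetric* if all leaves have depth $L$ and the branching number, $p_c$ and $\phi(c)$ depend only on depth. We then write $\phi(\ell)$ for the value at depth $\ell$.

Fix $n$, and choose depths $\ell_0<\dots<\ell_n=L$. Start from a uniform node at depth $\ell_0$. From each selected node at depth $\ell_r$, choose two distinct children uniformly, and select a uniform descendant of each at depth $\ell_{r+1}$. This produces $2^n$ words arranged in a perfect binary tree.

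**Corollary 1 (Hierarchical splitting geometry).** Assume the hypotheses of Theorem 2 in a symmetric model. For raw unembeddings, set $f=\phi^\lambda$ and $s=\sigma$. For whitened unembeddings, assume $\liminf D_o/L>0$ and set $f=(\phi-\phi(\ell^\star))_+$ and $s=L$, where $\ell^\star$ is the first depth with at least $d$ nodes. Suppose that $f(\ell_r)-f(\ell_{r-1})\ge c_0s$ for all $r$, with $c_0>0$ fixed.

Center the sampled vectors on their own mean. For each $k\le n$, the span of the top $2^k-1$ eigenvectors of their Gram matrix converges in probability to the span of the Haar contrasts of the first $k$ generations of splits. The $2^{k-1}$ eigenvalues of generation $k$ equal $\nu_k+o(s)$ in probability, where
$$\nu_k=\sum_{r=k}^n2^{n-r}\big(f(\ell_r)-f(\ell_{r-1})\big).$$

In particular, the eigenspace alignment score of [1] tends to one at each of these ranks. Spectral embeddings of the same dimension behave differently.

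**Proposition 1 (Spectral collapse).** Under Assumption 1 in a symmetric model, apply any strictly increasing function entrywise to $\Phi$. The top $d$ eigenvectors of the resulting matrix are constant on every concept at a depth that has more than $d$ nodes.

This includes the matrix $M^\star=2\tanh(\Phi/2)$ used in [1].

### 3.4 Orthogonality from optimality

The difference-of-means steering vector for a concept $c$ is $s_c=\bar h_c-\bar h_o$. Adding it to a context vector changes the logit of $j$ by $s_c\cdot u_j$. In a model with zero excess loss, this change equals, up to a constant in $j$,
$$F_c(j)=\sum_i\big(\mu_c(i)-p_i\big)\Phi_{ij}.$$

**Theorem 3 (Steering within a concept).** Under Assumptions 1 and 2, for every near-optimal sequence of models there are constants $C_c$ such that
$$\sum_c\omega_c\,\mathbb E_c\big|s_c\cdot u_j-F_c(j)-C_c\big|=o(L/\sqrt d).$$
In a symmetric model, it follows that
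$$\sum_c\omega_c\,\mathbb E_c\big|s_c\cdot(u_j-\bar u_c)\big|=o(L/\sqrt d).$$

**Interpretation.** Independent random directions with squared lengths of order $L$ have inner products of order $L/\sqrt d$. Theorem 3 says that this much leakage inside concepts, on $\omega$-average, is incompatible with the optimal loss. Within our model, the loss therefore demands more orthogonality than high dimension supplies by chance.

### 3.5 Parametric decay model

Take a perfect $b$-ary tree with uniform frequencies, so that $V=b^L$. Fix $\beta\in(0,1]$. Let $\pi_o=1/2$, and distribute the remaining half over depths $\ell=1,\dots,L$ in proportion to $b^{-(1-\beta)\ell}$. Then $P_{ij}/(p_ip_j)$ is a constant plus an exponentially decaying function of tree distance, and
$$\phi(\ell)=\beta\ell\log b+O(\log L).$$
Let $d=\lfloor V^\gamma\rfloor$ with $1-\beta<\gamma<1$. Assumption 2 holds with $B=b$, $K=1$ and $\kappa=V^{\beta-1}/(2L)$.

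At depth $\ell$ we have $D_c=\beta\big((L-\ell)\log b-\log d\big)_++O(\log L)$. Summing over depths in Theorem 1 gives
$$\inf\mathcal E\sim\frac{\log^2(V/d)}{2d}\times\begin{cases}\beta^2,&\beta<1,\\ (4-\gamma)/6,&\beta=1.\end{cases}$$
The whitened kernel in Theorem 2 is $(\Phi_{ij}-\beta\log d)_+$, up to $o(L)$.

With $\lambda=L^3/d$, Corollary 1 applies to the raw vectors on the last $n$ consecutive levels, because the increments of $\phi^\lambda$ there tend to $\beta\log b$. By Proposition 1, the spectral embedding gives all of these sampled words the same vector.

Finally, let $\beta=1$, and draw a uniform depth, a uniform concept $c$ at that depth, and a uniform word $j\in c$. For the models of Theorem 2, the cosine between $s_c$ and $u_j-\bar u_c$ is $o(d^{-1/2})$ in probability (Appendix A.6).

## 4 Limitations

Our results describe near-minimizers of a population objective. They do not show that gradient descent finds them, and they do not treat hidden layers. Each context predicts through a single word of the taxonomy, words occupy only leaves, and the statistics are noiseless. The conclusions are asymptotic averages, and we report no experiments.

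Theorem 2 needs weight decay. Both the penalty and the whitening are frequency-weighted. Assumption 2(b) also matters: for $d\ll V$ and uniform frequencies, it requires the PMI of close relatives to diverge. It therefore excludes a fixed bounded PMI kernel on an ever larger tree.

## 5 Conclusion

For hierarchical co-occurrence with enough mass at every level, regularized cross-entropy determines the Gram matrix of a low-dimensional unembedding to leading order, on average at each level. Fine concepts are stored in superposition, so their splits persist where spectral truncation would remove them. The two earlier accounts both play a part in this model. Co-occurrence sets the inner products between related words, and the cost of interference enforces isotropy and, on symmetric taxonomies, hierarchical orthogonality.

## Appendix A. Proofs

**Proof map.** Section A.1 collects elementary estimates, and A.2 proves a trace inequality. Section A.3 proves Theorem 1 through a lower bound inside each concept and a matching construction. Section A.4 proves Theorem 2, A.5 proves Corollary 1 and Proposition 1, and A.6 proves Theorem 3.

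**Assumption map.**

| Result | Hypotheses |
|---|---|
| Lemma 2 | only those in its statement |
| Lemmas 1, 3, 4 and Theorems 1, 3 | Assumptions 1 and 2; symmetry for the second claim of Theorem 3 |
| Theorem 2 | Assumptions 1 and 2; weight decay; $\liminf D_o/L>0$ for item 2 |
| Corollary 1 | those of Theorem 2; symmetry; separated levels |
| Proposition 1 | Assumption 1; symmetry |

### A.1 Elementary estimates

Let $\psi(z)=e^z-1-z\ge0$. Then
$$|z|\le1+\psi(z),\qquad e^z\le2(1+\psi(z)),\qquad |z|\le\psi(z)+\sqrt{2\psi(z)}. \tag{3}$$
The first two inequalities follow from $e^z\ge\max(2z,0)$. For $z\ge0$, the third follows from $\psi(z)\ge z^2/2$. For $z<0$, it is equivalent to $(1-e^z)^2\le2\psi(z)$, which follows by differentiation.

The log-probability error of a model has the form
$$\varepsilon_{ij}:=\log\frac{q(j\mid i)}{P(j\mid i)}=h_i\cdot u_j+a_i+a'_j-\Phi_{ij} \tag{4}$$
for some scalars $a_i,a'_j$. Since $\sum P_{ij}e^{\varepsilon_{ij}}=1$, equation (1) gives
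$$\mathcal E=\sum_{i,j}P_{ij}\psi(\varepsilon_{ij})=\sum_c\omega_c\,\mathbb E_c\psi(\varepsilon_{ij}). \tag{5}$$
Set $\tau=\log(1+LK)=o(L)$. We call the nodes $c_m(i)$ the *$m$-cells* of $c$. They partition $c$.

**Lemma 1 (Tree estimates).**

1. $-\log B\le\phi\le L\log B$, and every $p$-weighted row mean of $\Phi$ lies in $[-\log B,0]$.
2. Each $m$-cell of $c$ has mass at least $p_c/(Bm)$, so there are at most $Bm$ cells. The difference $\Phi_{ij}-X^{c,m}_{ij}$ depends only on the cells of $i$ and $j$.
3. If $1\le m\le d\le mL^3$, then $0\le X^{c,m}_{ij}-X^{c,d}_{ij}=o(L)$ uniformly.
4. For every node $v$, $\mathbb E_v e^{\Phi_{ij}-\phi(v)}\le e^\tau$.

*Proof.* We use the identity $e^{\phi(c)}=\sum_{a\supseteq c}\pi_a/p_a$ throughout.

(1) This sum lies between $\pi_o\ge1/B$ and $1/p_c\le B^L$. Each row mean is at most zero by Jensen's inequality, since $\sum_jp_je^{\Phi_{ij}}=1$.

(2) A cell is either $c$ itself or has a parent of mass greater than $p_c/m$. The stated difference equals $\phi(v\wedge v')$, where $v,v'$ are the two cells.

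(3) Let $v=c_m(i)$ and $v'=c_d(i)\subseteq v$. If $v$ is a leaf, they coincide. Otherwise $p_v/p_{v'}\le Bd/m\le BL^3$, and
$$e^{\phi(v')}\le e^{\phi(v)}+LK\pi_v/p_{v'}\le e^{\phi(v)}(1+BKL^4).$$

(4) We have
$$\mathbb E_ve^{\Phi_{ij}}=e^{\phi(v)}+\sum_{a\subsetneq v}\frac{\pi_ap_a}{p_v^2}\le e^{\phi(v)}+\frac{LK\pi_v}{p_v}\le(1+LK)e^{\phi(v)}.\qquad\square$$

### A.2 A trace inequality

**Lemma 2.** Let $w_i\ge0$ and $h_i,u_i\in\mathbb R^k$ for finitely many indices $i$. Let $\alpha\ge0$, and let $T$ be symmetric with $S:=\alpha I-T\succeq0$. Then
$$\sum_{i,j}w_iw_j\psi(h_i\cdot u_j)\ge\sum_iw_i\Big[h_i^\top Tu_i-\tfrac12(h_i-u_i)^\top S(h_i-u_i)\Big]-\tfrac12\operatorname{tr}T^2. \tag{6}$$
In particular, for every square matrix $Z$ of rank at most $k$ and every $t\ge0$,
$$\sum_{i,j}w_iw_j\psi(Z_{ij})\ge t\sum_iw_iZ_{ii}-\tfrac12kt^2. \tag{7}$$

*Proof.* Inequality (7) is the case $T=tI$, $\alpha=t$. For (6), we may assume $S\succ0$ by continuity. Fix $\eta>0$ and define
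$$Q=\sum_{i,j}w_iw_j\psi(h_i\cdot u_j),\qquad \Lambda=\sum_iw_i\Big[\alpha\,h_i\cdot u_i-\tfrac12h_i^\top Sh_i-\tfrac12u_i^\top Su_i-\eta\Big].$$
Apart from $\eta$, the bracket equals the one in (6). It therefore suffices to show that the infimum of $Q-\Lambda$ over all $(w,h,u)$ is at least $-\frac12\operatorname{tr}T^2$.

*The infimum is attained.* The function $w^2\psi(z)-\alpha wz$ is nonnegative for $z\le0$. For $z\ge0$, the bounds $\psi(z)\ge z^2/2$ and $\psi(z)\ge z^3/6$ show that it is at least $-\alpha^2/2$ and at least $-\alpha^{3/2}\sqrt w$. Apply this to each pair $(w_i,\,h_i\cdot u_i)$. All other terms of $Q-\Lambda$ are nonnegative.

The first bound shows that $w_i$, $w_i|h_i|^2$ and $w_i|u_i|^2$ stay bounded along a minimizing sequence. Pass to a subsequence on which the weights converge. By the second bound, indices with $w_i\to0$ can be deleted without increasing the limiting value. The remaining vectors converge along a further subsequence, which gives a minimizer.

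*Optimality conditions.* Discard the indices of weight zero. If none remain, the minimum is zero. Otherwise put
$$\Psi_{ij}=\psi(h_i\cdot u_j),\qquad A=\sum_iw_iu_iu_i^\top,\qquad M=A+S.$$
Rescaling all weights gives $2Q=\Lambda$, so the minimum equals $-\Lambda/2$. The Hessian in the weights gives $\Psi+\Psi^\top\succeq0$. Rescaling $(h,u)\mapsto(rh,u/r)$ gives $\sum_iw_ih_i^\top Sh_i=\operatorname{tr}SA$. Finally, since $\psi'(z)=\psi(z)+z$, stationarity in $h_i$ reads
$$\sum_jw_j\Psi_{ij}u_j+Mh_i=\alpha u_i .$$

Take the inner product with $w_iM^{-1}u_i$ and sum over $i$:
$$\sum_{i,j}\Psi_{ij}\,w_iw_j\,u_i^\top M^{-1}u_j+\sum_iw_i\,h_i\cdot u_i=\alpha\operatorname{tr}(M^{-1}A).$$
The first sum is nonnegative, because it pairs the symmetric part of $\Psi$ with a positive semidefinite matrix. Hence
$$\Lambda\le\alpha^2\operatorname{tr}(M^{-1}A)-\operatorname{tr}SA=\alpha^2k-\operatorname{tr}\big[S(\alpha^2M^{-1}+M)\big]+\operatorname{tr}S^2 .$$
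Since $\alpha^2M^{-1}+M\succeq2\alpha I$, the right side is at most $\operatorname{tr}(\alpha I-S)^2=\operatorname{tr}T^2$. $\square$

### A.3 Proof of Theorem 1: the optimal loss

The next lemma allows a bounded shift of each column, which Theorem 3 will need.

**Lemma 3 (Lower bound inside each concept).** Suppose $\mathcal E=O(L^2/d)$. There are numbers $\rho_c\ge0$ with $\sum_c\omega_c\rho_c=o(L^2/d)$ such that, for every $c$ and all shifts $\zeta_j\in[-1,1]$,
$$\mathbb E_c\psi(\varepsilon_{ij}-\zeta_j)\ge\frac{D_c^2}{2d}-\rho_c .$$

*Proof.* Take $m=d/L$ and write $X=X^{c,m}$. Let $N_{ij}$ indicate that $i$ and $j$ lie in the same non-leaf $m$-cell of $c$. Then $\mathbb E_cN_{ij}\le1/m$, and $X$ vanishes wherever $N$ does. On $c\times c$, define
$$Z^c_{ij}=\varepsilon_{ij}-\zeta_j+X_{ij}-\tau N_{ij}.$$
By (4) and Lemma 1(2), the matrix $(Z^c_{ij}-h_i\cdot u_j)$ has rank at most $Bm+2$.

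*The modification costs little.* If $N_{ij}=1$, then $Z^c_{ij}\ge\varepsilon_{ij}-\zeta_j-\tau$, and so $\psi(Z^c_{ij})\le\psi(\varepsilon_{ij}-\zeta_j)+\tau+e^{Z^c_{ij}}$. Using (3), we obtain
$$\mathbb E_c\psi(Z^c_{ij})\le\mathbb E_c\psi(\varepsilon_{ij}-\zeta_j)+r_c,\qquad r_c:=\mathbb E_cN_{ij}\Big[\tau+2e^{1-\tau}e^{X_{ij}}\big(1+\psi(\varepsilon_{ij})\big)\Big]. \tag{8}$$
Lemma 1(4) gives $\mathbb E_cN_{ij}e^{X_{ij}}\le e^\tau/m$. For $i,j$ in a non-leaf cell $v$, we have $e^{\phi(v)}\ge\pi_v/p_v\ge\kappa m/p_c$, so
$$\mu_c(i)\mu_c(j)e^{X_{ij}}=\frac{P_{ij}}{p_c^2e^{\phi(v)}}\le\frac{P_{ij}}{\kappa mp_c}.$$
Each pair satisfies $\sum_{c\ni i,j}\pi_c\le1$. As $\kappa m\to\infty$, it follows that
$$\sum_c\omega_cr_c\le\frac{\tau+2e}m+\frac{2e\,\mathcal E}{\kappa m}=o(L^2/d). \tag{9}$$

*The diagonal is large.* By Lemma 1(3),
$$\mathbb E_cZ^c_{ii}\ge D_c-\tau-1-\mathbb E_c|\varepsilon_{ii}|. \tag{10}$$
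Since $P_{ii}\ge\kappa p_i$, equations (1), (3) and (5) give
$$\sum_c\omega_c\mathbb E_c|\varepsilon_{ii}|=\sum_ip_i|\varepsilon_{ii}|\le1+\mathcal E/\kappa=o(L). \tag{11}$$

Apply (7) to $Z^c$ with weights $\mu_c$ and $t=D_c/d$. Together with (8) and (10), this proves the claimed inequality with
$$\rho_c=r_c+\frac{D_c}d\big(\tau+1+\mathbb E_c|\varepsilon_{ii}|\big)+\frac{(Bm+2)D_c^2}{2d^2}.$$
Finally, $\sum_c\omega_c\rho_c=o(L^2/d)$ by (9), (11) and $D_c=O(L)$. $\square$

**Lemma 4 (Construction).** There is a model with $h_i=u_i$, $\bar u_o=0$ and $\mathcal E\le\mathcal E^\star+o(L^2/d)$.

*Proof.* Take $m=\max(1,d/L^3)$. Call a node $w\subseteq c$ *large in $c$* if $p_w\ge p_c/(Bm)$. At most $Bm(L+1)$ nodes are large in $c$. They include $c$, its $m$-cells, and all nodes in between.

List the non-root nodes in order of nonincreasing mass. For each node $v$ in turn, draw a uniform unit vector $z_v$ orthogonal to all earlier $z_w$ for which $w$ is large in some $c\supseteq v$. The available subspace has dimension at least
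$$d'=d-Bm(L+1)^2=d-o(d).$$
If two distinct non-root nodes lie in $c$ and one is large in $c$, then the earlier one is large in $c$, so their vectors are orthogonal. In particular, the vectors along any branch are orthonormal.

Put $\delta_v=\phi(v)-\phi(v^-)$ and $x_i=\sum_{v\ni i,\,v\ne o}\sqrt{\delta_v}\,z_v$. Given $i,j$, let $c=i\wedge j$ and $I_i=\{v:i\in v\subsetneq c_m(i)\}$, and define $I_j$ likewise. Then
$$x_i\cdot x_j=\Phi_{ij}-\phi(o)+\xi_{ij},\qquad \xi_{ij}=\sum_{v\in I_i,\,w\in I_j}\sqrt{\delta_v\delta_w}\;z_v\cdot z_w .$$
Both sets are empty when $i=j$.

Reveal the vectors in order. Revealing $z_v$ with $v\in I_i$ adds $\sqrt{\delta_v}\,z_v\cdot y$ to $\xi_{ij}$, where $y$ is already known and $|y|^2$ is the sum of $\delta_w$ over earlier $w\in I_j$. The same holds with $i$ and $j$ exchanged.

A uniform unit vector $z$ in a subspace of dimension at least $d'$ has mean zero and satisfies $\mathbb Ee^{z\cdot y}\le e^{|y|^2/(2d')}$, by comparison of even moments with a Gaussian. Since $\sum_{v\in I_i}\delta_v=X^{c,m}_{ii}$, iterating this bound gives
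$$\mathbb E\xi_{ij}=0,\qquad \mathbb Ee^{\xi_{ij}}\le\exp\frac{X^{c,m}_{ii}X^{c,m}_{jj}}{2d'} .$$
The exponent is $O(L^2/d)=o(1)$. Thus $\mathbb E\psi(\xi_{ij})\le(1+o(1))X^{c,m}_{ii}X^{c,m}_{jj}/(2d)$ uniformly.

Replacing $c$ by an ancestor can only move the cells upward, so the bound remains valid for every $c$ containing $i$ and $j$. By (1) and Lemma 1(3), some realization therefore satisfies
$$\sum_{i,j}P_{ij}\psi(\xi_{ij})\le\frac{1+o(1)}{2d}\sum_c\omega_c\big(\mathbb E_cX^{c,m}_{ii}\big)^2=\mathcal E^\star+o(L^2/d).$$
Set $h_i=u_i=x_i-\bar x_o$ and $\theta_j=\log p_j+\bar x_o\cdot x_j$. Then $q(j\mid i)\propto P(j\mid i)e^{\xi_{ij}}$. Applying $\log y\le y-1$ to the normalizing constants gives $\mathcal E\le\sum P_{ij}\psi(\xi_{ij})$. $\square$

*Proof of Theorem 1.* Lemma 4 gives the upper bound. Since $\mathcal E^\star=O(L^2/d)$, the lower bound only needs to be checked for models with $\mathcal E=O(L^2/d)$. For these it follows from (5) and Lemma 3 with $\zeta=0$. $\square$

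### A.4 Proof of Theorem 2: Gram matrices

**Step 1: weight decay smooths the target and ties the factors.** Biases and normalizers cancel in the identity
$$\sum_ip_i\log q(i\mid i)-\sum_{i,j}p_ip_j\log q(j\mid i)=\mathbb E_o\,\tilde h_i\cdot\tilde u_i .$$
Writing $\mathcal E^\lambda$ for the excess loss against $P^\lambda$, we obtain
$$\mathcal J_\lambda=\mathrm{const}+\mathcal E^\lambda+\frac\lambda2\Big(\mathbb E_o|\tilde h_i-\tilde u_i|^2+|\bar h_o|^2+|\bar u_o|^2\Big).$$
Lemma 4, applied to $P^\lambda$, gives a near-optimal model for which the last term vanishes. By Theorem 1, every near-minimizer is then near-optimal for $P^\lambda$ and satisfies
$$\mathbb E_o|\tilde h_i-\tilde u_i|^2=o\big(L^2/(\lambda d)\big)=o(\sigma^2/L)=o(L). \tag{12}$$

For the rest of this proof, all quantities refer to $P^\lambda$ and we omit the superscript. By (2), this changes $\Phi$, $X$ and $D_o$ by $O(1)$, which does not affect item 2. Lemma 1(1) gives $\widetilde\Phi=\Phi+O(1)$.

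**Step 2: the raw Gram matrix.** The law of $(i,j)$ under $\mathbb E_{\mathcal A}$ has marginals $p$, and by (1) it is bounded by $2P/\kappa$. With $x=2\mathcal E/\kappa=O(L^2/(\kappa d))$, inequality (3) gives
$$\mathbb E_{\mathcal A}|\varepsilon_{ij}|\le x+\sqrt{2x}=O\big(\sigma\sqrt{L/(\kappa d)}+\sigma/\sqrt L\big)=o(\sigma),$$
uniformly in $\mathcal A$.

Centering the rows and columns of (4) gives $\tilde h_i\cdot\tilde u_j=\widetilde\Phi_{ij}+\tilde\varepsilon_{ij}$, where
$$\mathbb E_{\mathcal A}|\tilde\varepsilon_{ij}|\le\mathbb E_{\mathcal A}|\varepsilon_{ij}|+3\,\mathbb E_o|\varepsilon_{ij}|=o(\sigma).$$
The partition into leaves shows that $\mathbb E_o\tilde h_i\cdot\tilde u_i=O(L)$. With (12), this gives $\mathbb E_o|\tilde u_i|^2=O(L)$. By Cauchy–Schwarz and (12), $\mathbb E_{\mathcal A}|(\tilde h_i-\tilde u_i)\cdot\tilde u_j|=o(\sigma)$. This proves item 1.

**Step 3: removing the coarse concepts.** Take $m=d/L$, let $\mathcal C$ be the partition into $m$-cells of the root, and write $X=X^{o,m}$. Define
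$$y_i=u_i-\bar u_{o_m(i)},\qquad y'_i=h_i-\bar h_{o_m(i)},\qquad A=\mathbb E_o\,y_iy_i^\top .$$
Subtracting cell means is a contraction in $L^2(p)$, so $\mathbb E_o|y'_i-y_i|^2=o(L)$.

Draw $(i,j)$ according to $\mathcal A$, and resample $i',j'$ independently from the cells of $i,j$. With $G_{ij}=\tilde u_i\cdot\tilde u_j$,
$$y_i\cdot y_j=\mathbb E\big[G_{ij}-G_{i'j}-G_{ij'}+G_{i'j'}\mid i,j\big].$$
Let $\mathcal A'$ consist of the maximal concepts in $\mathcal A\cup\mathcal C$. Any two concepts are nested or disjoint, so each of the last three pairs has the law associated with $\mathcal A'$.

By item 1, we may replace $G$ by $\Phi$ at a mean absolute cost of $o(L)$. The part $\Phi-X$ cancels by Lemma 1(2). Also $0\le\mathbb E_{\mathcal A'}X_{ij}\le\tau$, by Lemma 1(4) and Jensen's inequality. Hence, using Lemma 1(3) for the second statement,
$$\max_{\mathcal A}\mathbb E_{\mathcal A}|y_i\cdot y_j-X_{ij}|=o(L),\qquad \operatorname{tr}A=D_o+o(L). \tag{13}$$

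**Step 4: optimality forces isotropy.** By Lemma 3, the numbers $\mathbb E_c\psi(\varepsilon_{ij})-D_c^2/(2d)+\rho_c$ are nonnegative. By near-optimality, their $\omega$-average is $o(L^2/d)$. Since $\omega_o\ge1/B$, equations (8) and (9) with $\zeta=0$ yield
$$\mathbb E_o\psi(Z^o_{ij})\le\frac{D_o^2}{2d}+o(L^2/d). \tag{14}$$

Write $Z^o_{ij}=y'_i\cdot y_j+Y_{ij}$. Removing the cell means from each factor changes the logits by a matrix of rank at most $Bm$. So $k':=\operatorname{rank}Y\le3Bm+2=o(d)$. By (10), (11) and (13), we also have $\mathbb E_oY_{ii}\ge-o(L)$.

Fix $\eta\in(0,1)$, and set
$$t=\frac{D_o}d,\qquad W=\eta\frac Ld\operatorname{sgn}(A-tI),\qquad\alpha=t+\frac Ld .$$
Factor $Y$ through $\mathbb R^{k'}$ and append its factors to $y'_i$ and $y_j$. Apply (6) with weights $p$ and $T=(tI+W)\oplus\alpha I_{k'}$.

The matrix $S$ is positive semidefinite, has norm $O(L/d)$, and vanishes on the appended coordinates. Its term in (6) is therefore $o(L^2/d)$. The appended coordinates contribute $\alpha\mathbb E_oY_{ii}-k'\alpha^2/2\ge-o(L^2/d)$. Replacing $y'$ by $y$ in the remaining term costs $o(L^2/d)$. Thus
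$$\begin{aligned}\mathbb E_o\psi(Z^o_{ij})&\ge\operatorname{tr}\big[(tI+W)A\big]-\tfrac12\operatorname{tr}(tI+W)^2-o(L^2/d)\\&\ge\frac{D_o^2}{2d}+\eta\frac Ld\|A-tI\|_*-\frac{\eta^2L^2}{2d}-o(L^2/d),\end{aligned}$$
where $\|\cdot\|_*$ is the nuclear norm. Compare this with (14), let $L\to\infty$, and then let $\eta\to0$. The result is
$$\|A-tI\|_*=o(L). \tag{15}$$

**Step 5: whitening.** Suppose $\liminf D_o/L>0$, so that the right side of (15) is $o(dt)$. Fix $\eta\in(0,1)$.

The matrix $\Sigma-A$ is the covariance of the cell means, so it is positive semidefinite of rank $o(d)$. By (15) and eigenvalue interlacing, all but $o(d)$ eigenvalues of $\Sigma$ are at most $(1+\eta)t$.

In an eigenbasis of $\Sigma$, equation (15) also gives $\sum_k|A_{kk}-t|=o(dt)$. Consequently, for all but $o(d)$ indices,
$$(1-\eta)t\le A_{kk}\le\Sigma_{kk}\le(1+\eta)t .$$
Since $\mathbb E_o\tilde u_iy_i^\top=A$ and $\eta$ is arbitrary,
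$$\mathbb E_o\,g_i\cdot y_i=\sqrt t\sum_{k:\,\Sigma_{kk}>0}\frac{A_{kk}}{\sqrt{\Sigma_{kk}}}\ge(1-o(1))D_o .$$
We also have $\mathbb E_o|g_i|^2\le D_o$ and $\mathbb E_o|y_i|^2=D_o+o(L)$. Therefore $\mathbb E_o|g_i-y_i|^2=o(L)$. Item 2 now follows from Cauchy–Schwarz, (13) and Lemma 1(3). $\square$

### A.5 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* A sampled pair that branches at depth $\ell_r$ is uniform among all pairs that branch there. Under the partition at depth $\ell_r$, such pairs have probability at least $1/2$. So Theorem 2 controls each of the finitely many sampled Gram entries, with mean error $o(s)$.

By symmetry, $\widetilde\Phi^\lambda-\Phi^\lambda$ is constant. Up to a constant matrix and an error of operator norm $o(s)$ in probability, the sampled Gram matrix is therefore
$$\sum_{r=1}^n2^{n-r}\big(f(\ell_r)-f(\ell_{r-1})\big)\Pi_r .$$
Here $\Pi_r$ projects onto the functions that are constant below each sampled node of depth $\ell_r$. Centering removes the constant matrix and the constant eigenvector.

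A contrast of generation $k$ is fixed by $\Pi_r$ for $r\ge k$ and annihilated for $r<k$, so its eigenvalue is $\nu_k$. Consecutive values among $\nu_1,\dots,\nu_n,0$ differ by at least $c_0s$. Weyl's inequality bounds the eigenvalue errors by the norm of the perturbation. The Davis–Kahan theorem bounds the errors in the spectral projections by a constant times that norm divided by the gap. Both claims follow. $\square$

*Proof of Proposition 1.* The matrix equals $\sum_{\ell=0}^L\chi_\ell\Pi_\ell$, where $\Pi_\ell$ now projects onto the functions constant on all concepts of depth $\ell$, and $\chi_\ell>0$ for $\ell\ge1$. On the range of $\Pi_k-\Pi_{k-1}$, its eigenvalue is $\sum_{\ell\ge k}\chi_\ell$, which strictly decreases in $k$.

If depth $k$ has more than $d$ nodes, the range of $\Pi_k-\Pi_0$ has dimension at least $d$. Every eigenvalue on that range exceeds every eigenvalue on $\ker\Pi_k$. The top $d$ eigenvectors therefore lie in the range of $\Pi_k$. $\square$

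### A.6 Proof of Theorem 3: steering

For $j\in c$, let $\bar\varepsilon^{\,c}_j=\sum_i\mu_c(i)\varepsilon_{ij}$. Fix $\eta_0>0$ and set $\eta=\eta_0L/\sqrt d$, which is eventually at most one. Inside $c$, use the shifts $\zeta_j=\eta\operatorname{sgn}\bar\varepsilon^{\,c}_j$.

We use the identity
$$\psi(z)-\psi(z-\zeta)=(1-e^{-\zeta})\big(z+\psi(z)\big)-\psi(-\zeta).$$
For $|\zeta|=\eta\le1$, we have $\eta/2\le|1-e^{-\zeta}|\le2\eta$ and $\psi(-\zeta)\le\eta^2$. Hence
$$\mathbb E_c\psi(\varepsilon_{ij})-\mathbb E_c\psi(\varepsilon_{ij}-\zeta_j)\ge\frac\eta2\,\mathbb E_c|\bar\varepsilon^{\,c}_j|-2\eta\,\mathbb E_c\psi(\varepsilon_{ij})-\eta^2 .$$
By near-optimality and Lemma 3, the $\omega$-average of the left side is at most $o(L^2/d)$. Therefore
$$\sum_c\omega_c\mathbb E_c|\bar\varepsilon^{\,c}_j|\le\frac{o(L^2/d)}\eta+4\mathcal E+2\eta .$$
Since $\mathcal E=o(L/\sqrt d)$ and $\eta_0$ is arbitrary, the left side is $o(L/\sqrt d)$. Because $\omega_o\ge1/B$, we also get
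$$\sum_c\omega_c\mathbb E_c|\bar\varepsilon^{\,o}_j|=\mathbb E_o|\bar\varepsilon^{\,o}_j|=o(L/\sqrt d).$$

By (4),
$$\bar\varepsilon^{\,c}_j-\bar\varepsilon^{\,o}_j=s_c\cdot u_j-F_c(j)+\mathbb E_ca_i-\mathbb E_oa_i,$$
which proves the first claim. In a symmetric model, $F_c$ is constant on $c$. Subtracting the mean over $j\in c$ at most doubles the mean absolute error, and this proves the second claim. $\square$

**The cosine in Section 3.5.** For $\beta=1$, the law of $(c,j)$ described there is at most four times $\omega_c\mu_c(j)$, with $\omega$ computed for $P^\lambda$. Theorem 3, applied to $P^\lambda$, gives $s_c\cdot(u_j-\bar u_c)=o(L/\sqrt d)$ in probability.

Let $\ell$ be the depth of $c$. Theorem 2(1), Lemma 1(4) and (12) give, in probability,
$$|s_c|^2=\ell\log b+o(L),\qquad |u_j-\bar u_c|^2=(L-\ell)\log b+o(L).$$
Since $\ell/L$ is asymptotically uniform on $[0,1]$, the cosine is $o(d^{-1/2})$ in probability.
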